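\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\mc{\mathcal}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of a Converse for\\ Fault-tolerant Quantum Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many physical qubits does a noisy circuit need in order to apply a unitary to $d$ qubits with infidelity below $0.11$? Suppose that the input is not encoded, that the first layer consists of parallel gates of size $g\le d/2$, and that the noise is independent across gates. For this model, Uthirakalyani, Nayak and Chatterjee gave a lower bound in terms of the coherent information of the noise at one gate. We give a short proof of their theorem, for their whole class of functions and with no loss in the constants. A telescoping product turns the circuit into one two-outcome measurement per gate, and monotonicity of relative entropy then gives the bound. The proof needs no product decoder, no coding theorem and no auxiliary optimization problem. In the same model, it also shows that if the coherent information is zero and $d\ge2$, then no number of physical qubits suffices.
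\end{abstract}

\section{Introduction}
\label{sec:intro}

Noisy quantum gates can compute reliably when the noise is weak enough \cite{Shor1996,AharonovB1997,Kitaev1997}. The price is redundancy, and constructions that use a constant number of physical qubits per logical qubit are known \cite{Gottesman2014,Fawzi2018}. A converse tells us how small this constant can be.

Uthirakalyani, Nayak and Chatterjee \cite{UNC2023} gave a converse that depends on the gate size $g$. It concerns circuits that receive $d$ unencoded qubits and suffer the noise $\mc{N}$ on each output qubit of each gate. If such a circuit implements a unitary with infidelity below $0.11$, and $g=o(d)$, then its space overhead is asymptotically at least $g/I_c(\mc{N}^{\otimes g})$, where $I_c$ is the coherent information. This paper gives a simpler proof of the finite-size theorem behind that statement.

\subsection{Related Work}

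Razborov \cite{Razborov2004} and Kempe et al.\ \cite{KempeRUW2008} bounded the tolerable strength of depolarizing noise in terms of the gate size. Fawzi et al.\ \cite{FawziMS2022} bounded the space overhead from below by the inverse of the quantum capacity, in a model with an ideal encoder and gates of any size. Later converses treat limited parallelism \cite{NarayananBC2024} and the total spacetime cost of a memory \cite{BhartiHT2026}. We know of no proof of the bound in \cite{UNC2023} other than the original one.

That proof has four stages. It first replaces the joint decoder of the first layer by a product of decoders, one per gate, by an appeal to independence. It then applies a one-shot coding converse \cite{KhatriW2020} to each gate. Next, it accounts for classical memory through a result of Barnum et al.\ \cite{BarnumKN2000}. Finally, it combines the resulting inequalities through three auxiliary optimization problems. The first stage is the delicate one, since a decoder may act jointly on independent systems. For entanglement fidelity, the optimality of product decoders follows from the work of K\"onig et al.\ \cite{KonigRS2009}, which uses semidefinite programming duality.

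We borrow three ideas. The plan of examining only the first layer, and of dividing the error among its gates, is from \cite{UNC2023}. Applying monotonicity of a divergence to a test for maximal entanglement is a standard way to prove converses; see \cite{SharmaW2012,WildeW2014}. Bounding the probability of passing several tests by treating them one at a time is familiar from parallel repetition, for example in error reduction for QMA \cite{KitaevSV2002}.

\subsection{Our Contribution}

We feed halves of Bell pairs to the circuit and test whether the pairs survive, with one test for each gate of the first layer. Let $p_i$ be the largest probability of passing the first $i$ tests when the outputs of the gates numbered above $i$ may be replaced by any state. The ratios $p_i/p_{i-1}$ multiply to the entanglement fidelity of the computation. Our main observation is that each ratio is the acceptance probability of a measurement on a \emph{single} gate's output and its reference. Monotonicity of relative entropy applies directly to this measurement.

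This one step replaces the first three stages above. The fourth stage becomes one use of Jensen's inequality. We recover Theorem~1 of \cite{UNC2023} exactly, and its Proposition~1 with slightly better constants. Under the same hypotheses, when $I_c(\mc{N}^{\otimes g})=0$, we replace the exponential lower bound of \cite[Proposition~2]{UNC2023} by an impossibility result.

\subsection{Organization}

Sec.~\ref{sec:model} fixes the model and states the two standard facts that we use. Sec.~\ref{sec:result} states the bound and its consequences. Sec.~\ref{sec:proofLB} derives the bound from the main theorem, and Sec.~\ref{sec:conclusion} concludes. The theorem is proved in Appendix~\ref{sec:proofThm} from one lemma, and the telescoping argument that proves the lemma is in Appendix~\ref{sec:proofLemma}.

\section{Quantum Computation Model}
\label{sec:model}

We work in the setting of \cite[Theorem~1]{UNC2023}. A circuit starts with $N$ physical qubits. Of these, $d$ hold the unencoded input, and the others are ancillas in a fixed product state.

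The first layer consists of $G=\lceil N/g\rceil$ gates, acting in parallel on disjoint sets of $g$ qubits. Idle qubits pass through identity gates, and the last gate is padded with ancillas if necessary. A gate is any quantum operation with $g$ input and $g$ output qubits. It may use fresh ancillas and may write a measurement outcome to a noiseless classical memory. Its output qubits then undergo the channel $\mc{N}^{\otimes g}$, independently across gates. If gate $i$ receives $d_i$ of the input qubits, then $d=\sum_i d_i\le Gg$.

Further layers follow, with fresh ancillas and noiseless classical computation, and the circuit ends with an arbitrary noiseless operation. We use only the fact that this part of the circuit is a quantum channel. The channel from the input to the final output is denoted by $QC$.

\subsection{Criteria for fault-tolerance}

Let $F(\rho,\sigma)=\|\sqrt{\rho}\sqrt{\sigma}\|_1^2$. The circuit is \emph{$\epsilon$-accurate} for a function $f$ on $d$-qubit states if
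\[
F(QC(\rho),f(\rho))>1-\epsilon\quad\text{for every $d$-qubit state }\rho .
\]
Given $\epsilon>0$, we call $f$ \emph{admissible} if it meets the hypotheses of \cite[Theorem~1]{UNC2023} for some $L>0$:
\begin{enumerate}
\item[(i)] $f$ has an inverse $f^{-1}$ that a noiseless circuit computes, so $f^{-1}$ is a quantum channel;
\item[(ii)] $1-F(f^{-1}(\eta_1),f^{-1}(\eta_2))\le L\,(1-F(\eta_1,\eta_2))$ for all $d$-qubit states $\eta_1,\eta_2$;
\item[(iii)] $\epsilon L\le 1-e^{-1/8}=0.1175\ldots$
\end{enumerate}
For $\epsilon\in(0,0.11]$, every unitary is admissible with $L=1$.

\subsection{Notation and two standard facts}

We write $S$, $D$ and $h_2$ for the von Neumann, relative and binary entropies, all in bits. We abbreviate
\[
I=I_c(\mc{N}^{\otimes g})=\max_{\phi}\,\big[S(B)-S(RB)\big].
\]
Here $\phi$ is a pure state of a reference $R$ and $g$ qubits, and the entropies are those of the state $(\mathrm{id}_R\otimes\mc{N}^{\otimes g})(\phi)$ on $RB$. A product state $\phi$ shows that $I\ge0$.

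The first fact is monotonicity of relative entropy \cite{Lindblad1975}. If a two-outcome measurement accepts $\omega$ with probability $a$ and $\sigma$ with probability $b$, then
\begin{equation}
D(\omega\|\sigma)\ \ge\ a\log_2\frac ab+(1-a)\log_2\frac{1-a}{1-b}\ \ge\ a\log_2\frac1b-h_2(a).
\label{eq:mono}
\end{equation}

The second fact concerns a channel $\mc{E}$ on $d$ qubits. Its entanglement fidelity is $F_e(\mc{E})=\langle\Phi|(\mathrm{id}\otimes\mc{E})(\Phi)|\Phi\rangle$, where $\Phi$ consists of $d$ Bell pairs. Let $\bar F(\mc{E})$ be the average of $\langle\psi|\mc{E}(\psi)|\psi\rangle$ over uniformly random pure states $\psi$. Then \cite{Horodecki1999}, \cite[Eq.~(3)]{Nielsen2002}
\begin{equation}
1-F_e(\mc{E})=(1+2^{-d})\,(1-\bar F(\mc{E})).
\label{eq:avg}
\end{equation}

\section{Converse for $\epsilon$-accurate Computing}
\label{sec:result}

All results refer to the model of Sec.~\ref{sec:model}.

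\begin{proposition}
\label{prop:LB}
Let $d\ge2g$. Every $\epsilon$-accurate circuit for an admissible function satisfies
\[
N\ \ge\ \frac{d}{\dfrac{I_c(\mc{N}^{\otimes g})}{g}+\dfrac{1}{2d\ln2}\left(\ln\dfrac{4d}{g}+1\right)}-2g .
\]
In particular, this holds for every unitary and every $\epsilon\in(0,0.11)$.
\end{proposition}

The proof is in Sec.~\ref{sec:proofLB}. Proposition~1 of \cite{UNC2023} has $2(d-g)\ln 2$ in place of $2d\ln2$, and $\frac87$ in place of the summand $1$. Both changes weaken the bound, so that proposition follows.

\subsection{Lower bound on space overhead}

Dividing by $d$ and passing to the limit gives \cite[Corollary~1]{UNC2023}.

\begin{corollary}
Along any sequence of $\epsilon$-accurate circuits for admissible functions, with $d\to\infty$ and $g=o(d)$,
\[
\liminf\frac Nd\ \ge\ \liminf\frac{g}{I_c(\mc{N}^{\otimes g})}.
\]
\end{corollary}

\subsection{Upper bound on noise threshold}

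When the coherent information vanishes, \cite[Proposition~2]{UNC2023} requires $N$ to be exponential in $d$. In fact no $N$ is enough.

\begin{proposition}
\label{prop:threshold}
If $I_c(\mc{N}^{\otimes g})=0$ and $d\ge2$, then no admissible function has an $\epsilon$-accurate circuit.
\end{proposition}

The proof is in Appendix~\ref{sec:proofThreshold}.

\subsection{Discussions}

One might try to apply \eqref{eq:mono} once, to the whole first layer. With $\delta=1-F_e(f^{-1}\circ QC)$, this gives $(1-2\delta)d\le GI+h_2(\delta)$, which loses a constant factor in the overhead when the error is constant. The telescoping argument divides the error among the gates, so that each share multiplies at most $g$ qubits instead of $d$.

The proofs never use the tensor product form of the noise within a gate. Hence, as in \cite{UNC2023}, all results remain valid if $\mc{N}^{\otimes g}$ is replaced throughout by an arbitrary channel $\mc{N}^{(g)}$ on $g$ qubits. On the other hand, the proofs do use that the input is unencoded. They do not apply to models with an ideal encoder, such as that of \cite{FawziMS2022}.

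\section{Proof of Proposition~\ref{prop:LB}}
\label{sec:proofLB}

The proposition follows from the main theorem. Its second inequality is \cite[Theorem~1]{UNC2023}.

\begin{theorem}
\label{thm:main}
Let $d\ge2g$, let $f$ be admissible, and put $s=2\ln\frac{1}{1-\epsilon L}$, so that $0<s\le\frac14$. Every $\epsilon$-accurate circuit for $f$ satisfies
\begin{equation}
d\ \le\ (G-1)I+\frac{I+G\,h_2(sg/d)}{1-2s},
\label{eq:main}
\end{equation}
and consequently
\begin{equation}
N\ \ge\ \frac{d-\dfrac{I}{1-2s}}{\dfrac Ig+\dfrac{G}{g(G-1)}\,\dfrac{h_2(sg/d)}{1-2s}} .
\label{eq:mainN}
\end{equation}
\end{theorem}

The theorem is proved in Appendix~\ref{sec:proofThm}.

\begin{proof}[Proof of Proposition~\ref{prop:LB}]
Put $x=\frac{g}{4d}\le\frac18$. Since $s\le\frac14$ and $(G+1)g\le N+2g$, inequality \eqref{eq:main} gives
\[
d\ \le\ (G+1)\big(I+2h_2(x)\big)\ \le\ (N+2g)\,\frac{I+2h_2(x)}{g}.
\]
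Now insert $h_2(x)\ln2\le x\left(\ln\frac1x+1\right)$, which holds because $(1-x)\ln\frac1{1-x}\le x$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The converse of \cite{UNC2023} can be proved without constructing a code for any gate. One two-outcome measurement per gate is enough, and the given circuit supplies these measurements after a rescaling. The argument relies on the first layer producing a product state. It would be interesting to know what survives when the noise at different gates is weakly correlated.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofThm}

The following lemma takes the place of \cite[Lemma~1]{UNC2023}. It is proved in Appendix~\ref{sec:proofLemma}.

\begin{lemma}
\label{lem:split}
For an $\epsilon$-accurate circuit for an admissible function, there are $\epsilon_1,\dots,\epsilon_G\in[0,1)$ such that
\[
\prod_{i=1}^G(1-\epsilon_i)\ge1-(1+2^{-d})\epsilon L
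\qquad\text{and}\qquad
(1-2\epsilon_i)\,d_i\le I+h_2(\epsilon_i)\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\epsilon L\le\frac12$, we have
\[
e^{-\sum_i\epsilon_i}\ \ge\ \prod_i(1-\epsilon_i)\ \ge\ 1-\tfrac32\epsilon L\ \ge\ (1-\epsilon L)^2\ =\ e^{-s}.
\]
Thus $\sum_i\epsilon_i\le s\le\frac14$, and the lemma gives
\[
d_i\ \le\ I+\frac{2\epsilon_iI+h_2(\epsilon_i)}{1-2\epsilon_i}\ \le\ I+\frac{2\epsilon_iI+h_2(\epsilon_i)}{1-2s}.
\]
The mean of the $\epsilon_i$ is at most $s/G\le sg/d\le\frac12$. So $\sum_ih_2(\epsilon_i)\le G\,h_2(sg/d)$ by Jensen's inequality. Summing over $i$ yields
\[
d\ \le\ GI+\frac{2sI+G\,h_2(sg/d)}{1-2s},
\]
which is \eqref{eq:main}. Finally, $G\ge2$, and \eqref{eq:main} says exactly that the right side of \eqref{eq:mainN} is at most $(G-1)g$. This is at most $N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:split}}
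\label{sec:proofLemma}

\paragraph{The state after the first layer.}
Let each input qubit be half of a Bell pair. Let $R_i$ hold the partners of the $d_i$ input qubits of gate $i$. Let $B_i$ hold the noisy output qubits of that gate and its classical outcome. After the first layer the state is $\omega_1\otimes\cdots\otimes\omega_G$, with $\omega_i$ on $R_iB_i$. The marginal of $\omega_i$ on $R_i$ is the maximally mixed state $\pi_i$. Call its other marginal $\beta_i$.

View gate $i$, together with its ancillas, as an operation on its $d_i$ input qubits. We may assume that its classical outcome $c$ specifies a single Kraus operator, because the rest of the circuit can ignore the extra information. Given $c$, the joint state of $R_i$ and the qubits entering the noise is then pure. The entropy of $c$ cancels in $S(B_i)-S(R_iB_i)$, leaving an average over $c$ of terms that are at most $I$. Hence
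\begin{equation}
D(\omega_i\|\pi_i\otimes\beta_i)=d_i+S(B_i)-S(R_iB_i)\le d_i+I .
\label{eq:info}
\end{equation}

\paragraph{The tests.}
Let $\mc{H}$ be the rest of the circuit followed by $f^{-1}$. It is a channel from $B_1\cdots B_G$ to $d$ qubits. \emph{Test $i$} measures whether $R_i$ and the corresponding $d_i$ output qubits of $\mc{H}$ are in the original state $\Phi_i$ of $d_i$ Bell pairs. If $d_i=0$, it always passes. Different tests act on disjoint systems.

For any state $\eta$ of $R_1B_1\cdots R_GB_G$, let $P_i(\eta)$ be the probability that tests $1,\dots,i$ all pass after $\mc{H}$ is applied to $\eta$. Each $P_i$ is linear, and $1=P_0\ge P_1\ge\cdots\ge P_G\ge0$. Moreover,
\begin{equation}
P_i(\eta)=4^{-d_i}P_{i-1}(\eta)\quad\text{if $\eta$ is the product of $\pi_i$ on $R_i$ and a state of the rest.}
\label{eq:blind}
\end{equation}
Indeed, neither $\mc{H}$ nor the earlier tests touch $R_i$, and $\langle\Phi_i|\pi_i\otimes\alpha|\Phi_i\rangle=4^{-d_i}$ for every state $\alpha$.

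\paragraph{The telescoping product.}
For $0\le i\le G$ define
\[
p_i=\max_{\tau}\,P_i(\omega_1\otimes\cdots\otimes\omega_i\otimes\tau),
\]
where $\tau$ ranges over all states of $R_{i+1}B_{i+1}\cdots R_GB_G$. Passing from $i-1$ to $i$ adds a test and restricts the maximization, so
\[
1=p_0\ge p_1\ge\cdots\ge p_G=F_e(f^{-1}\circ QC).
\]
By accuracy and condition (ii), $f^{-1}\circ QC$ preserves every state with fidelity at least $1-\epsilon L$. So \eqref{eq:avg} gives $p_G\ge1-(1+2^{-d})\epsilon L>0$. Define $\epsilon_i$ by $1-\epsilon_i=p_i/p_{i-1}$. These ratios multiply to $p_G$, which proves the first claim of the lemma.

\paragraph{One measurement per gate.}
Fix $i\ge1$ and a state $\tau$ attaining $p_i$. For states $\xi$ of $R_iB_i$ put
\[
t(\xi)=\frac{P_i(\omega_1\otimes\cdots\otimes\omega_{i-1}\otimes\xi\otimes\tau)}{p_{i-1}} .
\]
The state $\xi\otimes\tau$ is a candidate in the maximum defining $p_{i-1}$. Together with $P_i\le P_{i-1}$, this shows that $0\le t(\xi)\le1$ for every $\xi$. Together with \eqref{eq:blind}, it shows that $t(\pi_i\otimes\beta_i)\le4^{-d_i}$. Also, $t(\omega_i)=1-\epsilon_i$ by the choice of $\tau$.

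Since $t$ is linear and maps all states into $[0,1]$, we have $t(\xi)=\Tr(T\xi)$ for an operator $0\le T\le\mathbf{1}$. Applying \eqref{eq:mono} to the measurement $\{T,\mathbf{1}-T\}$, and using \eqref{eq:info}, we get
\[
d_i+I\ \ge\ D(\omega_i\|\pi_i\otimes\beta_i)\ \ge\ 2d_i(1-\epsilon_i)-h_2(\epsilon_i).
\]
This is the second claim. \qed

\medskip
Accuracy was used only to bound $F_e$. So the bounds also cover a first layer chosen by shared random bits: $F_e$ is an average over those bits, and we fix them at their best value.

\section{Proof of Proposition~\ref{prop:threshold}}
\label{sec:proofThreshold}

Suppose that an $\epsilon$-accurate circuit exists, and choose a gate with $d_i\ge1$. As $d\ge2$, the first claim of Lemma~\ref{lem:split} gives $\epsilon_i\le\frac54\epsilon L<0.15$. As $I=0$, the second claim gives
\[
0.7<(1-2\epsilon_i)\,d_i\le h_2(\epsilon_i)<h_2(0.15)<0.61,
\]
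a contradiction. \qed

\end{document}
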